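\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Qi}{\mathbb{Q}(\sqrt{-1})}
\newcommand{\Af}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cdh}{\mathrm{cdh}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\EL}{\mathrm{E}}
\DeclareMathOperator{\ara}{ara}
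\DeclareMathOperator{\dv}{div}

\title{On Regime Minimization and Set-Theoretic Complete Intersections
in Singular Varieties:\\ Undecidability in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric linear system is solved by a list of regimes. Each regime
requires some polynomials in the parameters to vanish and each of some others
to be nonzero, and describes the solutions under that condition. We prove that,
in characteristic zero, no algorithm finds a list of least length. This holds
for systems with rational coefficients, a single unknown, and certain fixed
(large) numbers of equations and parameters.

The reason is a theorem about defining equations: it is undecidable whether a
subvariety of a singular affine variety is a set-theoretic complete
intersection. We give one irreducible affine variety $X$ over $\QQ$, one integer
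$n$, and a computable sequence of subvarieties of codimension $n$, defined over
$\Qi$. Each is an affine space contained in the smooth locus of $X$. Each either
has its ideal generated by $n$ elements, or cannot be cut out by $n$ equations
even as a set and over any extension field. No algorithm tells which. Hence the
arithmetic rank of an ideal in a finitely generated $\QQ$-algebra is not
computable. The case of ideals in a polynomial ring is not settled here.

The proof encodes Hilbert's tenth problem in the group $K_1$ of a union of
affine spaces. It then uses rational motivic homotopy theory to replace
invertible matrices by unimodular rows of length exactly $n$.
\end{abstract}

\section{Introduction}

When the input to a symbolic computation contains parameters, the output is
usually a list of cases. Someone has to read that list, or pass each of its
entries to a further computation, so a short list is worth more than a long one.
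Some cases reflect a real change in the answer. Others reflect only the choices
made by the solver, and one would like the solver to leave those out.

For parametric linear systems (PLS), Corless, Giesbrecht, Rafiee Sevyeri and
Saunders \cite{CGRS} call the cases \emph{regimes}, and they distinguish the
intrinsic singularities of a system from the ramifications of a particular cover
by regimes. They show that polynomially many regimes suffice when there are at
most three parameters. That is a statement about the worst case. Here we ask
what their distinction suggests for an individual system: can a solver return as
few regimes as that system allows?

In characteristic zero it cannot. There are integers $s$ and $\ell$ and a
computable sequence of systems over $\QQ$, each with $s$ parameters, $\ell$
equations and one unknown, such that the least number of regimes is always
$\ell$ or $\ell+1$ and no algorithm decides which (Theorem~\ref{thm:pls}). The
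solution formulas for these systems are constants, so all of the difficulty lies
in writing down the conditions.

Writing down conditions economically is an old problem in another guise. If $W$
is a closed subset of an affine variety $X$, the number of regime conditions
needed to cover $X\setminus W$ is the number of equations needed to cut $W$ out
of $X$. This number is the \emph{arithmetic rank} of $W$ in $X$. When it equals
the codimension, $W$ is a \emph{set-theoretic complete intersection}. Our main
result, Theorem~\ref{thm:main}, is that this property is undecidable, already
for smooth subvarieties of one fixed singular variety $X$.

Section~\ref{sec:prev} discusses earlier work and Section~\ref{sec:defs} fixes
definitions. The proof then has four steps. Section~\ref{sec:div} turns a
Diophantine equation into an interpolation problem for differential forms.
Section~\ref{sec:mat} turns that problem into the question whether an invertible
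matrix on a singular variety is a product of elementary matrices.
Section~\ref{sec:rows} replaces the matrix by a unimodular row of the right
length. Section~\ref{sec:main} uses the row to define a subvariety, and draws the
consequences for PLS.

\section{Previous Work on Regimes and Defining Equations}
\label{sec:prev}

The aim of keeping the number of regimes small goes back at least to
Sit~\cite{Sit}. His algorithm returns an irredundant list for homogeneous
systems, meaning that no regime can be deleted. An irredundant list need not be
a shortest one (Example~\ref{ex:axes}). The method of \cite{CGRS} controls the
length of the list through degree bounds for Hermite and Smith forms. We use the
regime model of that paper.

The study of defining equations starts with Kronecker's bound of $s+1$ equations
for a closed subset of $\Af^s$. Storch \cite{Sto} and Eisenbud and Evans
\cite{EE} lowered this to $s$; see \cite{Lyu} for a survey. Lower bounds usually
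come from local or \'etale cohomology, as for determinantal varieties in
\cite{BS}, or from the class of the subvariety in a Chow group or a Grothendieck
group. The local cohomology bound is computable for ideals of polynomial rings
in characteristic zero \cite{Wal}. Our lower bound is of the Grothendieck group
kind, and the link between complete intersections and unimodular rows that we
use is classical; see, for example, \cite{Bor}. We know of no earlier
undecidability result for arithmetic rank.

General accounts of undecidability are given in \cite{Poo}. A recent result of
similar flavour is that it is undecidable whether a polynomial ideal contains a
trinomial \cite{BHK}. In topology, extending a map from a subcomplex is
undecidable when the target is an even-dimensional sphere \cite{CKMVW} and
decidable when it is an odd-dimensional sphere \cite{Vok}; see also \cite{Man}.
The algebraic analogue of an odd-dimensional sphere is $\Af^n\setminus0$.
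Theorem~\ref{thm:rows} shows that, for one value of $n$, its extension problem is
nevertheless undecidable.

Several ideas in the proof are borrowed. Detecting integer zeros of a polynomial
with the operators $x_i\partial_i$ is a known device in the theory of differential
equations \cite{Adl,DL}. Simplices that degenerate at $t=0$ were used by Bloch
and Esnault \cite{BE} to represent differential forms by cycles. The description
of the $K$-theory of singular varieties by forms is due to Corti\~nas,
Haesemeyer, Schlichting, Walker and Weibel \cite{CHSW,CHW08,CHW09,CHWW}. The
rational homotopy type of $\Af^n\setminus 0$ was determined by Asok, Fasel and
Hopkins \cite{AFH}.

\section{Definitions and Notation}
\label{sec:defs}

Let $\F$ be a field of characteristic zero and $Y=(y_1,\dots,y_s)$ a list of
parameters, which take values in $\overline{\F}$. For finite
$Z,N\subseteq\F[Y]$, let $V(Z)$ be the set where all members of $Z$ vanish and
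$D(N)$ the set where no member of $N$ vanishes. We call $V(Z)\cap D(N)$ a
\emph{basic set}. Matrices and vectors are written in bold, and $\NN$ contains
$0$.

\begin{definition}[\cite{CGRS}]
A \textbf{PLS} is a system $\mat A\vec u=\vec b$ with entries in $\F[Y]$. An
\textbf{inconsistency regime} is a basic set at each point of which the system
has no solution. A \textbf{solution regime} is a basic set together with a vector
and a matrix of rational functions. At each point of the set these must be
defined and give, respectively, a solution and a basis of the nullspace. A
\textbf{PLS solution} is a list of regimes whose sets cover $\overline{\F}^s$.
\end{definition}

The definition in \cite{CGRS} also allows constraints on the parameters as part
of the input. We will not need them.

\begin{definition}
Let $W\subseteq X\subseteq\Af^s$ be closed sets defined over $\F$. The
\textbf{arithmetic rank} $\ara_X(W)$ over $\F$ is the least $k$ such that
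$W=X\cap V(f_1,\dots,f_k)$ for some $f_1,\dots,f_k\in\F[Y]$.
\end{definition}

\begin{lemma}\label{lem:ara}
The least number of basic sets whose union is $X\setminus W$ equals $\ara_X(W)$.
\end{lemma}

\begin{proof}
If $W=X\cap V(f_1,\dots,f_k)$, then $X\setminus W$ is the union of the basic sets
$X\cap D(f_i)$. Conversely, suppose $V(Z)\cap D(N)\subseteq X\setminus W$, and let
$g$ be the product of the members of $N$. Then $g$ vanishes on $V(Z)\cap W$. By
the Nullstellensatz a power of $g$ equals $z+f$, where $z$ is in the ideal
generated by $Z$ and $f$ vanishes on $W$. This $f$ has no zero on
$V(Z)\cap D(N)$. Choosing one such $f$ for each set of a cover gives equations
for $W$ in $X$.
\end{proof}

\begin{example}\label{ex:axes}
Consider $y_1y_2u=y_1y_3u=y_2y_3u=0$. The nullspace is nonzero exactly on the
three coordinate axes, which form one regime. The complement is covered
irredundantly by $D(y_1y_2)$, $D(y_1y_3)$ and $D(y_2y_3)$. It is also covered by
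just $D(y_1y_2)$ and $D(y_1y_3+y_2y_3)$.
\end{example}

For an affine scheme $T$, we write $\cO(T)$ for its coordinate ring and
$\Omega^i(T)$ for its K\"ahler $i$-forms over $\QQ$. The subgroup of $\GL_r$
generated by elementary matrices is $\EL_r$, and
$K_1(T)=\varinjlim_r\GL_r(\cO(T))/\EL_r(\cO(T))$. We also use $K_1$ of smooth
varieties that are not affine. An element of $K_1\otimes\QQ$ has \emph{weight}
$n$ if each Adams operation $\psi^j$ multiplies it by $j^n$. These elements form
a subspace $K_1^{(n)}$, which is preserved by pullback. For a smooth variety,
$K_1\otimes\QQ$ is the direct sum of these subspaces \cite{Sou}. A
\emph{unimodular row} of length $n$ on $T$ is a morphism $T\to\Af^n\setminus0$.

\begin{fact}[Davis, Putnam, Robinson, Matiyasevich \cite{Mat}]\label{fact:dprm}
There are $p\ge3$ and $G\in\ZZ[\nu_1,\dots,\nu_{p-1}]$ such that the set
\[
 \cA=\{a\ge1 \mid G(a,\nu_2,\dots,\nu_{p-1})=0
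       \text{ for some }\nu_2,\dots,\nu_{p-1}\in\NN\}
\]
is not computable.
\end{fact}

We fix $p$, $G$ and $\cA$ for the rest of the paper, and put $m=p-1$ and
$n=p+1$. The letter $a$ always denotes a positive integer. Some objects below are
shown to exist but are not written out. Each is a finite piece of data that does
not depend on $a$, so it can be built into a reduction from $\cA$.

\section{Divergence equations and interpolation of forms}
\label{sec:div}

Let $x=(x_1,\dots,x_p)$. For a vector field $\vec b\in\QQ[x]^p$, write
$\dv\vec b=\sum_i\partial_ib_i$.

\begin{lemma}\label{lem:div}
There is a matrix $\mat M\in\QQ[x]^{k\times q}$, independent of $a$, with the
following property. Put $\rho_1=x_1^a$ and $\rho_2=\dots=\rho_k=0$. The system
\begin{equation}\label{eq:div}
 \dv\Big(\sum_{j=1}^q M_{ij}\vec b_j\Big)=\rho_i\qquad(1\le i\le k)
\end{equation}
has a solution $\vec b_1,\dots,\vec b_q\in\QQ[x]^p$ if and only if $a\in\cA$.
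\end{lemma}

\begin{proof}
Write $\vec 1=(1,\dots,1)$ and set
\[
 P(\nu)=\nu_p+2G(\nu_1,\dots,\nu_{p-1})^2,\qquad Q(\mu)=P(-\mu-\vec1),
 \qquad \delta=\deg Q .
\]
Then $a\in\cA$ exactly when $P$ has a zero $\nu\in\NN^p$ with $\nu_1=a$. The
integer $Q(0)$ is odd, hence nonzero.

The hypersurface $Q=0$ is the graph of
$\mu_p=2G(-\mu_1-1,\dots,-\mu_{p-1}-1)^2-1$. Since $G\ne0$, its points in $\NN^p$
are Zariski dense in it. A polynomial of degree at most $\delta$ that vanishes
at all these points is therefore a constant multiple of $Q$. The polynomials of
degree at most $\delta$ form a space of finite dimension, so a finite set
$S\subset\NN^p$ of zeros of $Q$ already has this property.

The matrix $\mat M$ has a column for each $\gamma\in\NN^p$ with
$|\gamma|<\delta$, and a column for each $l=2,\dots,p$. Its first row has
$\partial^\gamma 1$ in column $\gamma$ and $(x_l-1)^2$ in column $l$. For each
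$\mu\in S$ it has a further row, with $\partial^\gamma x^\mu$ in column $\gamma$
and $0$ in column $l$. The fields $\vec b_\gamma$ determine an operator
\begin{equation}\label{eq:L}
 L(f)=\dv\Big(\sum_{|\gamma|<\delta}(\partial^\gamma f)\,\vec b_\gamma\Big).
\end{equation}
As $\vec b_l$ varies, $\dv((x_l-1)^2\vec b_l)$ ranges over exactly the multiples
of $x_l-1$; to obtain a given multiple, integrate it in $x_l$ starting from $1$.
So \eqref{eq:div} is solvable if and only if some operator of the form
\eqref{eq:L} satisfies
\begin{equation}\label{eq:Lcond}
 L(x^\mu)=0\quad(\mu\in S),\qquad L(1)\big|_{x_2=\dots=x_p=1}=x_1^a .
\end{equation}

Suppose $L$ is such an operator, and let $\theta_i=x_i\partial_i$. Since $L$ has
polynomial coefficients and order at most $\delta$, it is a finite sum
$\sum_{\nu\in\ZZ^p}x^\nu q_\nu(\theta)$ with $\deg q_\nu\le\delta$. Thus
\[
 L(x^\mu)=\sum_\nu q_\nu(\mu)\,x^{\nu+\mu}\qquad\text{for all }\mu\in\ZZ^p .
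\]
By \eqref{eq:Lcond} each $q_\nu$ vanishes on $S$, so $q_\nu=c_\nu Q$ with
$c_\nu\in\QQ$. The monomial $x^{-\vec1}$ never occurs in a partial derivative of a
Laurent polynomial, so it does not occur in $L(x^{-\nu-\vec1})$. This gives
$c_\nu P(\nu)=0$. Moreover $L(1)=Q(0)\sum_\nu c_\nu x^\nu$ is a polynomial. Hence
$c_\nu\neq0$ only if $\nu\in\NN^p$ and $P(\nu)=0$. The last condition in
\eqref{eq:Lcond} forces $\nu_1=a$ for one such $\nu$, and so $a\in\cA$.

Conversely, let $\nu\in\NN^p$ be a zero of $P$ with $\nu_1=a$. The operator
$L=x^\nu Q(\theta)/Q(0)$ satisfies \eqref{eq:Lcond}. Because $Q$ vanishes at
$-\nu-\vec1$, we can write $Q(\mu)=\sum_i(\mu_i+\nu_i+1)Q_i(\mu)$ with
$\deg Q_i<\delta$. As operators,
$x^\nu(\theta_i+\nu_i+1)=\partial_i\circ x_ix^\nu$. Therefore
$L=Q(0)^{-1}\sum_i\partial_i\circ x_ix^\nu Q_i(\theta)$, which has the form
\eqref{eq:L}.
\end{proof}

We now restate \eqref{eq:div} in terms of forms. Let $B=\Af^{p+1}$ have
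coordinates $(x,t)$, and let $C=B\times\Af^{q+1}$ have the further coordinates
$w_0,\dots,w_q$. Write $dx=dx_1\wedge\dots\wedge dx_p$. We define a set $\Sigma$
of $2k+1$ sections $\sigma\colon B\to C$, each with a form
$\alpha_\sigma\in\Omega^p(B)$. One is the zero section, with $\alpha_\sigma=0$.
The others are indexed by $1\le i\le k$ and $e\in\{2,3\}$:
\begin{equation}\label{eq:sections}
 \sigma:\quad w_0=(2i+e)\,t^6,\quad w_j=t^eM_{ij}\ \ (1\le j\le q);
 \qquad \alpha_\sigma=\frac{t^{e+1}}{e+1}\,\rho_i\,dx .
\end{equation}
The sections do not depend on $a$. The coordinate $w_0$ ensures that two
different sections agree exactly where $t=0$. Each row of $\mat M$ is used with
two different powers of $t$. This is what prevents derivatives in $t$ from
contributing to the divergence.

\begin{lemma}\label{lem:interp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $a\in\cA$, there are $\omega\in\Omega^p(C)$ and
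$\eta_\sigma\in\Omega^{p-1}(B)$, all restricting to zero on $t=0$, such that
$\alpha_\sigma=\sigma^*\omega+d\eta_\sigma$ for every $\sigma\in\Sigma$.
\item If some $\omega\in\Omega^p(C)$ satisfies
$d\alpha_\sigma\equiv\sigma^*d\omega \pmod{t^5}$ for every $\sigma\in\Sigma$,
then $a\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\iota(\vec b)$ be the contraction of $dx$ with the field $\vec b$. Its
exterior derivative in the variables $x$ is $(\dv\vec b)\,dx$.

(a) Take a solution of \eqref{eq:div} and put $\vec c_i=\sum_jM_{ij}\vec b_j$.
Set $\omega=-dt\wedge\sum_{j\ge1}w_j\iota(\vec b_j)$. For the zero section take
$\eta_\sigma=0$. For the section \eqref{eq:sections} take
$\eta_\sigma=t^{e+1}\iota(\vec c_i)/(e+1)$. Then
$\sigma^*\omega=-t^edt\wedge\iota(\vec c_i)$ and
$d\eta_\sigma=t^edt\wedge\iota(\vec c_i)+\alpha_\sigma$.

(b) Let $J_c$ be the ideal of $\Omega^*(B)$ generated by $t^c$ and $t^{c-1}dt$.
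It is closed under $d$, we have $J_cJ_{c'}\subseteq J_{c+c'}$, and the
$(p+1)$-forms in $J_c$ are the multiples of $t^{c-1}$.

Write $\omega=\omega_0+\omega_1+\omega_2$ as follows. The form $\omega_0$ is the
sum of the terms with no factor $w_j$ or $dw_j$. The form $\omega_1$ is the sum
of the terms with exactly one such factor, counted with multiplicity, where
$j\ge1$. The form $\omega_2$ is the rest. The zero section gives
$d\omega_0\equiv0\pmod{t^5}$. For the section \eqref{eq:sections} we have
$\sigma^*\omega_2\in J_{2e}$. Hence
\begin{equation}\label{eq:lin}
 t^e\rho_i\,dt\wedge dx\equiv d\sigma^*\omega_1\pmod{t^{2e-1}} .
\end{equation}
Subtracting an exact form from $\omega_1$ removes the terms containing $dw_j$. So
we may assume that
\[
 \omega_1=\sum_{j=1}^qw_j\big(g_j\,dx-dt\wedge\iota(\vec b_j)\big),
 \qquad g_j\in\QQ[x,t],\quad \vec b_j\in\QQ[x,t]^p .
\]
Fix $i$. Put $h=\sum_jM_{ij}g_j$ and
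$\varepsilon=\partial_th+\dv(\sum_jM_{ij}\vec b_j)-\rho_i$, where the divergence
is taken in $x$ only. Then \eqref{eq:lin} says that
$et^{e-1}h+t^e\varepsilon\equiv0\pmod{t^{2e-1}}$. For $e=2$ and $e=3$ this gives
\[
 2h+t\varepsilon\equiv0\pmod{t^2},\qquad 3h+t\varepsilon\equiv0\pmod{t^3}.
\]
Subtracting shows that $t^2$ divides $h$. It follows that $t$ divides both
$\varepsilon$ and $\partial_th$. So the fields $\vec b_j(x,0)$ solve
\eqref{eq:div}, and $a\in\cA$ by Lemma~\ref{lem:div}.
\end{proof}

\section{Reduction of interpolation to invertible matrices}
\label{sec:mat}

Differential forms contribute to $K_1$ of a singular variety. To say how, we use
Weibel's homotopy $K$-theory $KH$ and cohomology in the cdh topology. Only the
following properties are needed. Here $\Omega^{\le p}$ is the de Rham complex with
the terms of degree greater than $p$ replaced by zero.

\begin{fact}\label{fact:cdh}
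The following hold for schemes of finite type over $\QQ$.
\begin{enumerate}[label=(\alph*)]
\item Both $KH$ and $\mathbb H^*_{\cdh}(-,\Omega^{\le p})$ are unchanged by passing
to the reduced scheme, and both satisfy Mayer--Vietoris descent for finite closed
covers.
\item We have $KH_*(\Af^j)=K_*(\QQ)$. The cdh cohomology of $\Omega^i$ on $\Af^j$
is $\Omega^i(\Af^j)$ in degree zero and vanishes in positive degrees.
\item Let $T$ be affine, with a rational point, and suppose that
$K_*(\QQ)\to KH_*(T)$ is an isomorphism. Then $K_1(T)/\QQ^*$ is a $\QQ$-vector
space, and for $p\ge2$ there is a natural isomorphism
\[
 \mathbb H^{2p-1}_{\cdh}(T,\Omega^{\le p})\cong K_1^{(p+1)}(T).
\]
\end{enumerate}
\end{fact}

For (a) and (b) see \cite{Wei} and \cite[Corollary 2.5, Theorem 2.7]{CHW08}. Part
(c) follows from \cite[Theorems 1.6 and 2.2]{CHW08}, with the weights identified
in \cite{CHW09}. The derivation is written out in \cite[(1.3), (1.4) and
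Proposition 1.5]{CHWW}. The rings there are graded, but in those statements the
grading serves only to give our hypothesis on $KH$.

Call a reduced affine scheme $T$ an \emph{arrangement} if it is given as a finite
union of closed subvarieties, called pieces, which contain a common rational
point and all of whose reduced intersections (including the pieces themselves) are
affine spaces over $\QQ$. Let $\check C^j(\Omega^i)$ be the space of alternating
\v Cech cochains that assign an $i$-form to the reduced intersection of each $j+1$
pieces. The \v Cech differential $\check\delta$ and the exterior derivative make
these spaces, for $0\le i\le p$, into a double complex. Write $\check C(T)$ for its
total complex. Forms of degree $p$ have derivative zero in it.

\begin{lemma}\label{lem:arr}
For an arrangement $T$, the group $K_1(T)/\QQ^*$ is a $\QQ$-vector space, and
$K_1^{(n)}(T)\cong H^{2p-1}(\check C(T))$. The isomorphism commutes with pullback
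along morphisms that send each piece into the corresponding piece.
\end{lemma}

\begin{proof}
The union of all pieces but the last is an arrangement with fewer pieces, and so
is its reduced intersection with the last piece. By induction and
Fact~\ref{fact:cdh}(a,b), we get $KH_*(T)=K_*(\QQ)$. The same two statements show
that $\check C(T)$ computes $\mathbb H^*_{\cdh}(T,\Omega^{\le p})$. Now apply
Fact~\ref{fact:cdh}(c).
\end{proof}

The forms $\alpha_\sigma$ have degree $p$, so they must be placed in \v Cech degree
$m=p-1$. We do this with a simplex that collapses at $t=0$. Consider
\[
 \{(x,t,w,\lambda_0,\dots,\lambda_m)\in C\times\Af^{m+1}\mid
 \lambda_0+\dots+\lambda_m=t^6\}.
\]
This is an affine space, which we call $\Af^d$. In it define
\[
 F_j=\{\lambda_j=0\}\quad(0\le j\le m),\qquad
 \Gamma_\sigma=\{(x,t,w)\in\sigma(B)\}\quad(\sigma\in\Sigma).
\]
Let $T\subset\Af^d$ be the union of all the $F_j$ and $\Gamma_\sigma$. For
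$I\subseteq\{0,\dots,m\}$ put $F_I=\bigcap_{j\in I}F_j$.

The variety $T$ is an arrangement. Indeed, if $I$ is a proper subset, then as
schemes
\begin{equation}\label{eq:faces}
 F_I\cong C\times\Af^{m-|I|},\qquad
 \Gamma_\sigma\cap F_I\cong B\times\Af^{m-|I|}.
\end{equation}
Intersecting with a second $\Gamma_{\sigma'}$ and reducing replaces $B$ by its
hyperplane $t=0$. If $I$ is the whole set, the reduced intersections are the
hyperplanes $t=0$ of $C$ and of $B$. All pieces contain the origin. We order the
pieces so that the $\Gamma_\sigma$ come before $F_0,\dots,F_m$.

Define $c_a\in\check C^m(\Omega^p)$ to have the component $\alpha_\sigma$ on
$\Gamma_\sigma\cap F_1\cap\dots\cap F_m\cong B$ for each $\sigma$, and all other
components zero. Intersecting this set with any further piece forces $t=0$, where
$\alpha_\sigma$ vanishes. So $c_a$ is a cocycle in $\check C(T)$, of total degree
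$2p-1$.

\begin{lemma}\label{lem:cocycle}
The cocycle $c_a$ is a coboundary if and only if $a\in\cA$.
\end{lemma}

\begin{proof}
Let $a\in\cA$, and take $\omega$ and $\eta_\sigma$ from
Lemma~\ref{lem:interp}(a). Regard $\omega$ as a cochain with one component, on
$F_1\cap\dots\cap F_m\cong C$. Let $\eta$ be the cochain with components
$\eta_\sigma$ on $\Gamma_\sigma\cap F_1\cap\dots\cap F_m$. All these forms restrict
to zero on $t=0$. Hence $\check\delta\eta=0$, and the only components of
$\check\delta\omega$ that can be nonzero are the forms $\sigma^*\omega$. So
$c_a=\check\delta\omega+d\eta$ is the total differential of $\omega+(-1)^m\eta$.

Conversely, suppose $c_a$ is a coboundary. Looking at the component in
$\check C^m(\Omega^p)$, we find $\xi\in\check C^{m-1}(\Omega^p)$ and
$\eta\in\check C^m(\Omega^{p-1})$ with $c_a=\check\delta\xi+d\eta$. Let
$I_j=\{0,\dots,m\}\setminus\{j\}$. On $\Gamma_\sigma\cap F_{I_j}$ this equation reads
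\begin{equation}\label{eq:cech}
 c_a(\sigma,I_j)=\xi(I_j)-\sum_{l\in I_j}(-1)^{\operatorname{pos}(l)}
 \xi(\sigma,I_j\setminus\{l\})+d\eta(\sigma,I_j),
\end{equation}
where $\operatorname{pos}(l)$ is the position of $l$ in $I_j$, counted from zero.

Let $B_6\subset B$ and $C_6\subset C$ be the nonreduced subschemes $t^6=0$. Embed
$C_6$ in $\Af^d$ by setting every $\lambda_j=0$. For every proper subset $I$, the
intersections \eqref{eq:faces} are already reduced, so $C_6\subset F_I$ and
$\sigma(B_6)\subset\Gamma_\sigma\cap F_I$ as schemes. We may therefore pull
\eqref{eq:cech} back to $B_6$ along $\sigma$, multiply by $(-1)^j$, and sum over $j$.

On the left only $j=0$ contributes, and it gives $\alpha_\sigma$. On the right, the
term $\xi(\sigma,I_j\setminus\{l\})$ cancels the term
$\xi(\sigma,I_l\setminus\{j\})$. Let $\omega\in\Omega^p(C)$ lift the form
$\sum_j(-1)^j\xi(I_j)|_{C_6}$, which does not depend on $\sigma$. We have shown that
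$\alpha_\sigma-\sigma^*\omega$ is exact on $B_6$ for every $\sigma$. Its derivative
thus vanishes in $\Omega^{p+1}(B_6)=\Omega^{p+1}(B)/t^5\Omega^{p+1}(B)$.
Lemma~\ref{lem:interp}(b) now gives $a\in\cA$.
\end{proof}

\begin{theorem}\label{thm:mat}
There are an integer $r$ and a matrix $\mat G(\tau)\in\GL_r(\cO(T)[\tau])$ such
that the matrices $\mat G_a=\mat G(x_1^a)$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item The class $[\mat G_a]$ has weight $n$ in $K_1(T)\otimes\QQ$.
\item If $a\in\cA$, then $\mat G_a\in\EL_r(\cO(T))$.
\item If $a\notin\cA$, then $[\mat G_a]\ne0$ in $K_1(T_\F)\otimes\QQ$ for every
field $\F\supseteq\QQ$.
\end{enumerate}
\end{theorem}

\begin{proof}
The product $T\times\Af^1$, with last coordinate $\tau$, is an arrangement.
Replacing $\rho_1$ by $\tau$ in the definition of $c_a$ gives a cocycle $c$ on it.
The pullback of $c$ along the section $\tau=x_1^a$ is $c_a$. By
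Lemma~\ref{lem:arr}, $c$ determines an element of $K_1(T\times\Af^1)/\QQ^*$.
Represent it by a matrix $\mat G(\tau)$. After multiplying by a constant matrix and
adding an identity block, we may assume that $\mat G$ is the identity at the origin
and that $r\ge d+3$. By naturality $[\mat G_a]$ corresponds to $c_a$. Since
$\mat G_a$ is the identity at the origin, its class has no component in $\QQ^*$.
This proves (a).

If $a\in\cA$, then $[\mat G_a]=0$ in $K_1(T)$ by Lemmas~\ref{lem:arr}
and~\ref{lem:cocycle}. The map $\GL_r(\cO(T))/\EL_r(\cO(T))\to K_1(T)$ is injective
for $r\ge\dim T+3$, by the stability theorem of Bass and Vaserstein \cite{Vas}.
This proves (b).

If $a\notin\cA$, the same lemmas show that $[\mat G_a]$ has infinite order in
$K_1(T)$. Suppose a nonzero multiple of it vanished over $\F$. It would vanish over
a finitely generated subring of $\F$ containing $\QQ$, and hence, on reducing modulo
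a maximal ideal, over a number field. Applying the transfer would show that
$[\mat G_a]$ has finite order. This proves (c).
\end{proof}

\section{Reduction of invertible matrices to unimodular rows}
\label{sec:rows}

A system of $n$ equations gives a unimodular row of length $n$ away from its zero
set. We therefore need a row, of length exactly the weight $n$, that retains the
class of $\mat G_a$. A row of $\mat G_a$ itself will not do, since $r$ is larger
than $n$. We obtain the row by composing $\mat G_a$ with a fixed morphism
$\GL_r\to\Af^n\setminus0$. Because $\GL_r$ is smooth, such a morphism can be found
by motivic homotopy theory, even though $T$ is singular. In this section the base
field is $\Qi$. Recall that $n\ge4$.

\begin{fact}\label{fact:mot}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For smooth varieties $H$ there is a natural isomorphism between
$K_1^{(n)}(H)$ and the motivic cohomology group $H^{2n-1}(H,\QQ(n))$. The latter
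is represented in the $\Af^1$-homotopy category by a space $K(\QQ(n),2n-1)$
\cite{Lev,Rio}.
\item The space $\Af^n\setminus0$ is $\Af^1$-equivalent to
$S^{n-1}\wedge\mathbb G_m^{\wedge n}$ and is $\Af^1$-simply connected. A simply
connected Nisnevich sheaf of spaces is $\Af^1$-local if and only if its homotopy
sheaves are strictly $\Af^1$-invariant. A map of $\Af^1$-simply connected spaces
that induces isomorphisms on $\Af^1$-homology sheaves is an $\Af^1$-equivalence
\cite{Mor,AFH}.
\item Over a field in which $-1$ is a sum of squares, the canonical map
$\Af^n\setminus0\to K(\ZZ(n),2n-1)$ is a rational $\Af^1$-equivalence: it induces
isomorphisms on $\Af^1$-homotopy sheaves tensored with $\QQ$ \cite{AFH}.
\item If $H$ is smooth and affine, every map $H\to\Af^n\setminus0$ in the
$\Af^1$-homotopy category is represented by a morphism of varieties \cite{Mor,AHW}.
\end{enumerate}
\end{fact}

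Over any field $\F$ of characteristic zero, the localization sequence gives
$K_1(\Af^n\setminus0)=\F^*\oplus\ZZ$. The subspace $K_1^{(n)}(\Af^n\setminus0)$ has
dimension one. Let $\beta$ be the generator whose boundary, in $K_0$ with supports
at the origin, is the class of the Koszul complex on the coordinates.

\begin{lemma}\label{lem:realize}
Let $H$ be a smooth affine variety over $\Qi$, and let $\kappa\in K_1^{(n)}(H)$.
There is a morphism $\varphi\colon H\to\Af^n\setminus0$ with
$\varphi^*\beta=c\,\kappa$ for some positive integer $c$.
\end{lemma}

\begin{proof}
Let $\cS$ be the $\Af^1$-localization of $\Af^n\setminus0$. The map of degree $j$ on
$S^{n-1}$ induces a map $[j]\colon\cS\to\cS$. It acts as multiplication by $j$ on
reduced $\Af^1$-homology and on reduced motivic cohomology. Let
\[
 \cT=\operatorname{hocolim}\big(\cS\xrightarrow{[2]}\cS\xrightarrow{[3]}\cS
 \xrightarrow{[4]}\cdots\big).
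\]
Nisnevich descent and $\Af^1$-invariance are preserved by filtered colimits. So
$\cT$ is computed section by section, it is $\Af^1$-local and simply connected, and
$[H,\cT]=\varinjlim\,[H,\cS]$. Its reduced $\Af^1$-homology sheaves are
$\QQ$-vector spaces.

We claim that its homotopy sheaves are $\QQ$-vector spaces too. Let
$\cT\to\cT_\QQ$ be the stalkwise rationalization. The homotopy sheaves of $\cT_\QQ$
are $\pi_i(\cT)\otimes\QQ$. These are strictly $\Af^1$-invariant, so $\cT_\QQ$ is
$\Af^1$-local and simply connected. On reduced chain complexes the map
$\cT\to\cT_\QQ$ is tensoring with $\QQ$, and this operation commutes with
$\Af^1$-localization of complexes. Since the reduced $\Af^1$-homology of $\cT$ is
already rational, the map is an isomorphism on $\Af^1$-homology. By
Fact~\ref{fact:mot}(b) it is an equivalence, which proves the claim.

The classes $\beta/j!$ on the $j$-th copies of $\cS$ are compatible, so they extend
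to a map $\cT\to K(\QQ(n),2n-1)$. By Fact~\ref{fact:mot}(c), its restriction to each
copy is an isomorphism on homotopy sheaves tensored with $\QQ$. By the claim, the map
is then an equivalence. Hence $\kappa$ is the pullback of $\beta/j!$ along some map
$H\to\cS$, for some $j$. By Fact~\ref{fact:mot}(d) this map is represented by a
morphism $\varphi$.
\end{proof}

Write $z=(z_1,\dots,z_d)$ for the coordinates on $\Af^d$.

\begin{theorem}\label{thm:rows}
There is a computable sequence of rows $\vec v_a\in\Qi[z]^n$, each without zeros on
$T$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $a\in\cA$, then $\vec v_a|_T$ extends to a unimodular row on $\Af^d$.
\item If $a\notin\cA$, then $(\vec v_a|_T)^*\beta\neq0$ in $K_1(T_\F)\otimes\QQ$ for
every field $\F\supseteq\Qi$. In particular no such extension exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa$ be the component of weight $n$ of the class of the generic matrix in
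$K_1(\GL_r)\otimes\QQ$. Choose $\varphi\colon\GL_r\to\Af^n\setminus0$ and $c$ as in
Lemma~\ref{lem:realize}. Lift the entries of $\varphi\circ\mat G(\tau)$, once and for
all, to polynomials in $z$ and $\tau$. Substituting $\tau=x_1^a$ gives $\vec v_a$,
and $\vec v_a|_T=\varphi\circ\mat G_a$.

If $a\in\cA$, then $\mat G_a$ is a product of elementary matrices. Lifting each
factor extends $\mat G_a$ to a morphism $\Af^d\to\GL_r$. Composing with $\varphi$
proves (a).

Pullback preserves weights and $[\mat G_a]$ has weight $n$, so
$\mat G_a^*\kappa=[\mat G_a]$. Thus $(\vec v_a|_T)^*\beta=c\,[\mat G_a]$, and (b)
follows from Theorem~\ref{thm:mat}(c). The last assertion holds because
$K_1^{(n)}(\Af^d)=0$.
\end{proof}

\section{Complete intersections and regime counts}
\label{sec:main}

We build $X$ by identifying two copies of $T$ inside an affine space. Let
$\widetilde X=\Af^d\times\Af^n\times\Af^1$ have coordinates $(z,\zeta,y)$, and put
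\[
 T_0=T\times\{0\}\times\{0\},\qquad T_1=T\times\{0\}\times\{1\}.
\]
Define
\[
 R=\{f\in\QQ[z,\zeta,y]\mid f(z,0,0)=f(z,0,1)\text{ for all }z\in T\},
 \qquad X=\operatorname{Spec}R .
\]
To see that $R$ is finitely generated, let $R_0=\QQ[z,\zeta,y^2-y]$. Let
$\mathfrak a\subset R_0$ be the ideal generated by the ideal of $T$, the
coordinates $\zeta$, and $y^2-y$. Then $\QQ[z,\zeta,y]=R_0\oplus yR_0$ and
$R=R_0\oplus y\mathfrak a$.

For every field $\F\supseteq\QQ$ the ring $R\otimes\F$ is a subring of a polynomial
ring, so $X$ is geometrically integral. The map $\widetilde X\to X$ is finite and
surjective. The ideal $\mathfrak c=\mathfrak a\oplus y\mathfrak a$ of $T_0\cup T_1$
is contained in $R$. Hence $\widetilde X\setminus(T_0\cup T_1)$ maps isomorphically
onto the open set $X\setminus V(\mathfrak c)$, and we identify the two.

\begin{theorem}\label{thm:main}
There is a sequence of closed subvarieties $W_a\subset X$, defined over $\Qi$, with
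the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $W_a$ is isomorphic to an affine space, has codimension $n$, and lies in
the smooth locus of $X$. From $a$ one can compute $n+1$ generators of its ideal.
\item If $a\in\cA$, the ideal of $W_a$ in $R\otimes\Qi$ is generated by $n$
elements.
\item If $a\notin\cA$, then for no field $\F\supseteq\Qi$ is $W_a$ the set of common
zeros in $X(\overline\F)$ of $n$ elements of $R\otimes\F$.
\end{enumerate}
Consequently, over every such field, $\ara_X(W_a)$ is $n$ for $a\in\cA$ and $n+1$
otherwise. No algorithm decides whether $W_a$ is a set-theoretic complete
intersection in $X$.
\end{theorem}

\begin{proof}
Let $\vec e=(1,0,\dots,0)$, and consider the row
\[
 \vec q_a=(1-y)\,\vec v_a(z)+y\,\vec e-\zeta
\]
of length $n$ on $\widetilde X$. Let $W_a$ be its zero set. The row restricts to
$\vec v_a|_T$ on $T_0$ and to $\vec e$ on $T_1$, so $W_a$ misses $T_0\cup T_1$. We may
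therefore regard $W_a$ as a closed subvariety of $X$ inside the smooth open set
$X\setminus V(\mathfrak c)$. Its full preimage in $\widetilde X$ is $W_a$ itself.

(a) The variety $W_a$ is the graph of a polynomial map $\Af^{d+1}\to\Af^n$, so it is
an affine space of codimension $n$. Since it misses $T_0\cup T_1$, we can compute
$h\in\mathfrak c\otimes\Qi$ with $h\equiv1$ modulo the entries of $\vec q_a$. The
element $1-h$ and the $n$ entries of $h\vec q_a$ lie in $R\otimes\Qi$. They generate
the ideal of $W_a$ on $D(h)$ and on $D(1-h)$, hence on $X$. A Gr\"obner basis
computation expresses them in terms of a fixed set of generators of $R$.

(b) By Theorem~\ref{thm:rows}(a) there is a unimodular row $\vec v'$ over $\Qi[z]$
that agrees with $\vec v_a$ on $T$. For $n\ge3$, Suslin \cite{Sus} proved that
$\EL_n$ acts transitively on unimodular rows of length $n$ over a polynomial ring
over a field. So $\vec v'\mat U=\vec e$ for some product $\mat U$ of elementary
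matrices. Multiply the off-diagonal entry of each factor by $1-y$, and call the
resulting product $\mat U_y$. It is invertible on $\widetilde X$, equals $\mat U$ at
$y=0$, and is the identity at $y=1$.

The row $\vec f=\vec q_a\mat U_y$ restricts to $\vec e$ on both $T_0$ and $T_1$. Its
entries therefore lie in $R\otimes\Qi$ and have no common zero on $V(\mathfrak c)$.
Outside $V(\mathfrak c)$ they generate the same ideal as the entries of $\vec q_a$.
So they generate the ideal of $W_a$.

(c) Suppose that $\vec f=(f_1,\dots,f_n)$ has entries in $R\otimes\F$ and zero set
$W_a$. We work over $\F$ and show that $a\in\cA$. Put $U=\widetilde X\setminus W_a$.
Both $\vec f$ and $\vec q_a$ are morphisms $U\to\Af^n\setminus0$. The map
$(z,y,\vec q_a)$ is an isomorphism from $U$ to $\Af^{d+1}\times(\Af^n\setminus0)$. By
homotopy invariance, $K_1^{(n)}(U)$ is spanned by $\vec q_a^*\beta$. Hence
\begin{equation}\label{eq:mult}
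 \vec f^*\beta=\chi\cdot\vec q_a^*\beta\qquad\text{for some }\chi\in\QQ .
\end{equation}

We check that $\chi\neq0$. By naturality of the localization sequence, the boundary
of $\vec f^*\beta$ is the class of the Koszul complex of $\vec f$, in $K_0$ of
$\widetilde X$ with supports in $W_a$, tensored with $\QQ$. Let $\cO$ be the local
ring of $\widetilde X$ at the generic point of $W_a$. It is regular of dimension $n$,
and $\vec f$ is a system of parameters in it, hence a regular sequence. The Euler
characteristic of the Koszul complex over $\cO$ is thus the length of
$\cO/(\vec f)$, which is positive. So $\vec f^*\beta\ne0$ and $\chi\ne0$.

Now restrict \eqref{eq:mult} to $T_0$ and to $T_1$, both of which lie in $U$. By the
definition of $R$, the two restrictions of $\vec f$ are the same morphism
$T\to\Af^n\setminus0$. Therefore
\[
 \chi\cdot(\vec v_a|_T)^*\beta=\chi\cdot\vec e^*\beta
 \qquad\text{in }K_1(T_\F)\otimes\QQ .
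\]
The right side is pulled back from $K_1^{(n)}(\operatorname{Spec}\F)=0$. So
$(\vec v_a|_T)^*\beta=0$, and $a\in\cA$ by Theorem~\ref{thm:rows}(b).

Finally, Krull's height theorem gives $\ara_X(W_a)\ge n$. The last two assertions now
follow from (a), (b), (c) and Fact~\ref{fact:dprm}.
\end{proof}

The ring $R\otimes\Qi$ is a finitely generated $\QQ$-algebra and a domain.
Theorem~\ref{thm:main} shows that the arithmetic rank of its ideals is not
computable. We now return to linear systems.

\begin{theorem}\label{thm:pls}
There are integers $s$ and $\ell$ and a computable sequence of PLS
$\mat A_au=\vec b$, each with $\ell$ equations in one unknown and with entries in
$\QQ[y_1,\dots,y_s]$, such that the following holds. Over every field $\F$ of
characteristic zero, the least number of regimes in a PLS solution is $\ell$ if
$a\in\cA$, and is $\ell+1$ otherwise. In particular no algorithm computes this least
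number, and none returns a PLS solution that attains it.
\end{theorem}

\begin{proof}
Present $R\otimes\Qi$ as a quotient of $\QQ[y_1,\dots,y_s]$. This gives a closed
subset of $\Af^s$, defined over $\QQ$, with no rational point. Over $\overline\F$ it
is a disjoint union of two copies of $X$, one for each embedding of $\Qi$. Let $X'$
be the union of this set with the origin. Let $W_a'\subset X'$ be the union of the
origin with the set defined by the ideal of $W_a$.

The coordinate ring of $X'$ is $(R\otimes\Qi)\times\QQ$. Equations for $W_a$ over
$\Qi$, extended by zero at the origin, are therefore equations for $W'_a$ over $\QQ$.
Conversely, equations for $W_a'$ over $\F$ restrict to equations for $W_a$ on either
copy of $X$. By Theorem~\ref{thm:main}, over every $\F$ the number $\ara_{X'}(W'_a)$
is $n$ if $a\in\cA$ and $n+1$ otherwise. We can also compute
$h_{a,0},\dots,h_{a,n}\in\QQ[Y]$ that cut out $W_a'$ in $X'$.

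By \cite{Sto,EE} we have $X'=V(g_1,\dots,g_s)$ for some fixed $g_i\in\QQ[Y]$. Since
$X'$ has an isolated point, fewer than $s$ equations do not suffice over any field.
Put $\ell=s+n+1$ and take the system
\[
 0\cdot u=g_i\quad(1\le i\le s),\qquad h_{a,j}\,u=0\quad(0\le j\le n).
\]
It is inconsistent on $\Af^s\setminus X'$. On $X'\setminus W'_a$ its only solution is
$u=0$. On $W'_a$ every $u$ is a solution. Consistency and nullity are constant on a
regime, so each regime lies in one of these three sets. Conversely, every basic set
inside one of them is a regime, with constant solution data where any is needed. By
Lemma~\ref{lem:ara}, the least number of regimes is
\[
 \ara_{\Af^s}(X')+\ara_{X'}(W'_a)+1=s+\ara_{X'}(W'_a)+1 . \qedhere
\]
\end{proof}

\begin{corollary}
Let $s$ and $\ell$ be as in Theorem~\ref{thm:pls}, and let $\F=\overline\QQ$.
\begin{enumerate}[label=(\alph*)]
\item No algorithm takes a locally closed subset of $\Af^s$, defined over $\QQ$, and
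writes it as a union of as few basic sets as possible.
\item There is no computable function $b$ such that, for every $a\in\cA$, the system
$\mat A_au=\vec b$ has a solution with $\ell$ regimes in which the members of each
$Z$, and the product of the members of each $N$, have degree at most $b(a)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Lemma~\ref{lem:ara} to $X'\setminus W'_a$. For (b), replace each $Z$
by a basis of its linear span and each $N$ by its product. The existence of a cover
by $\ell$ basic sets within the degree bound, each contained in one of the three sets
above, is then a first-order sentence about the coefficients. Such sentences are
decidable over $\overline\QQ$ by quantifier elimination. A computable $b$ would
therefore decide $\cA$.
\end{proof}

\section{Conclusions}

In characteristic zero, the least number of regimes of a parametric linear system
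cannot be computed. This is so even with one unknown, and even when a solution with
at most one regime too many is at hand. Worst-case bounds such as those of
\cite{CGRS}, and irredundancy guarantees such as Sit's, therefore cannot be
strengthened to optimality on every input with arbitrarily many parameters. The
underlying fact is that set-theoretic complete intersections in a singular affine
variety cannot be recognized.

Our count of regimes uses the convention of \cite{CGRS}, under which every member of
$N$ must be nonzero. If a condition may instead require only that some member of $N$
be nonzero, the systems of Theorem~\ref{thm:pls} need just three regimes.
Theorem~\ref{thm:main} does not depend on any such convention.

Three questions remain. The first is whether arithmetic rank is computable for ideals
of a polynomial ring. Our obstruction is a class that vanishes in homotopy $K$-theory,
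and smooth varieties carry no nonzero classes of this kind, so a different idea is
needed. The second is what happens in positive characteristic, where
Fact~\ref{fact:cdh}(c) is not available. The third is how few parameters suffice for
undecidability. Our value of $s$ depends on the polynomial $G$ and is very large, and
the argument says nothing about the three-parameter systems of \cite{CGRS}.

\end{document}
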